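\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\toP}{\xrightarrow[n\to\infty]{\Pbb}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}

\begin{document}

\begin{frontmatter}

\title{Plug-in estimation of the level sets of a distribution function:\\
a short proof of the volume rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F$ be a distribution function on $\Real^d_+$ and $F_n$ an estimator of $F$. Di Bernardino and Lalo\"e (2012) gave a convergence rate for the volume of the symmetric difference between $\{F\geq c\}$ and $\{F_n\geq c\}$ inside a growing cube. We prove their theorem by integrating one pointwise inequality. The proof uses only the monotonicity of $F$, the fundamental theorem of calculus and Fubini's theorem, and involves no geometry of level surfaces. It also removes the assumptions on second derivatives and reaches the endpoint of the range of rates.
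\end{abstract}

\begin{keyword}
Level sets, multivariate distribution function, plug-in estimation, symmetric difference.
\end{keyword}
\end{frontmatter}

\section*{Introduction}

This note is concerned with the estimation of the level set $L(c)=\{F\geq c\}$ of a $d$-variate distribution function by the plug-in set $L_n(c)=\{F_n\geq c\}$. Since $L(c)$ is unbounded, the two sets are compared inside a cube $[0,T_n]^d$. The main result of Di Bernardino and Lalo\"e (2012), their Theorem~3.1, turns an $L_p$ rate for $F_n$ into a rate for the volume of the symmetric difference. It extends a bivariate result of Di Bernardino \emph{et al.} (2013). Our aim is to give a simpler proof of this theorem.

The only earlier proof known to us is the original one, which follows the bivariate argument. Its core is a bound on the volume of the band where $F$ is close to $c$, obtained in two geometric steps. First, bounds on the gradient and the Hessian of $F$ are used to control the Hausdorff distance between truncated level surfaces. This is Proposition~1.1 of that paper, stated there as an extension of the bivariate case. Second, this distance is converted into a volume with the help of a property from Imlahi \emph{et al.} (1999).

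We remove both steps. The partial derivatives of $F$ are nonnegative, so their sum is at least $\|\nabla F\|$. A fixed multiple of this sum therefore dominates the indicator of the band, and each term can be integrated in its own variable. This gives the theorem under weaker assumptions (see Theorem~\ref{main}). It also closes a gap, because the first geometric step can fail at a face of the cube (see Proposition~\ref{noH}).

Both ingredients of the proof have precedents. Distinguishing the points where $F$ is near $c$ from those where $F_n$ is far from $F$, and treating the latter by Markov's inequality, is standard. We keep this idea from the original proof; see also Cuevas \emph{et al.} (2006) and Section~5 of Audibert and Tsybakov (2007). Bounding a Euclidean norm by a sum of partial derivatives is a known way to estimate the area of a smooth monotone graph (see Section~3.1 of Engel \emph{et al.}, 2020). Our contribution is to apply that bound to $F$ itself, under the volume integral, so that no surface has to be studied.

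Section~\ref{notation} fixes the notation and compares our assumptions with the original ones. The theorem and a corollary are stated in Section~\ref{volume}, and Section~\ref{scale} treats rescaled data. The proofs are collected in Section~\ref{proofs}.

\section{Notation and assumptions}\label{notation}

Let $\mathcal F$ denote the class of continuous distribution functions $\Real^d_+\to[0,1]$. We fix $c\in(0,1)$ and $F\in\mathcal F$, and let $F_n$ be an estimator of $F$ computed from an i.i.d.\ sample of size $n$. For $T>0$, put
\[
L(c)^T=\{x\in[0,T]^d: F(x)\geq c\},\qquad L_n(c)^T=\{x\in[0,T]^d: F_n(x)\geq c\},
\]
and $\{F=c\}^T=\{x\in[0,T]^d:F(x)=c\}$. We write $\|\cdot\|$ for the Euclidean norm, $\partial_iF$ for $\partial F/\partial x_i$, $\lambda$ for the Lebesgue measure on $\Real^d$, and
\[
d_\lambda(A_1,A_2)=\lambda(A_1\bigtriangleup A_2).
\]
Increasing sequences need not be strictly increasing.

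Our only regularity assumption is the following.
\begin{itemize}
\item[$\mathbf G$:] $F$ is continuously differentiable on $(0,\infty)^d$, and there are $r>0$ and $m>0$ such that $\|\nabla F(x)\|\geq m$ whenever $x\in(0,\infty)^d$ and $|F(x)-c|\leq r$.
\end{itemize}

\begin{remark}\label{original}\rm
Theorem~3.1 of Di Bernardino and Lalo\"e (2012) assumes that $F$ is twice differentiable on $\Real^d_+\setminus\{0\}$ and that, for some $r,\zeta>0$,
\[
m^{\triangledown}=\inf_{x\in E}\|\nabla F(x)\|>0,\qquad M_H=\sup_{x\in E}\|(HF)_x\|<\infty,
\]
where $E$ is the closed $\zeta$-neighbourhood of $\{|F-c|\leq r\}$ and $HF$ is the Hessian. It also assumes that $\partial L(t)^{T_1}\neq\emptyset$ for $|t-c|\leq r$, where $T_1$ is the side of the first cube. A twice differentiable function is continuously differentiable, so these conditions imply $\mathbf G$ with $m=m^{\triangledown}$.
\end{remark}

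The original proof passes through the following property of the Hausdorff distance $d_H$.
\begin{itemize}
\item[$\mathbf H$:] For some $\gamma,A>0$, one has $d_H(\{F=c\}^T,\{F=t\}^T)\leq A\,|t-c|$ whenever $|t-c|\leq\gamma$, $T>0$ and both sets are non-empty.
\end{itemize}
Proposition~1.1 of Di Bernardino and Lalo\"e (2012) asserts that $\mathbf H$ follows from the bounds on $m^{\triangledown}$ and $M_H$. The next statement, which is not needed for our theorem, gives a reason beyond brevity to avoid this route.

\begin{Proposition}\label{noH}
For $d=2$ and $c=1/2$, there is an $F\in\mathcal F$ which satisfies all the conditions of Remark~\ref{original} but does not satisfy $\mathbf H$.
\end{Proposition}

\section{$L_1$ consistency}\label{volume}

The assumption on the estimator is that of Di Bernardino and Lalo\"e (2012).
\begin{itemize}
\item[$\mathbf{A1}$:] The sequences $(v_n)_{n\geq1}$ and $(T_n)_{n\geq1}$ are positive and increasing, $1\leq p<\infty$, and
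\[
v_n I_n\toP0,\qquad\text{where}\quad I_n=\int_{[0,T_n]^d}|F-F_n|^p\,\rmd\lambda .
\]
\end{itemize}

\begin{Theorem}\label{main}
Let $c\in(0,1)$ and let $F\in\mathcal F$ satisfy $\mathbf G$. Suppose that each $F_n$ is almost surely a measurable function and that $\mathbf{A1}$ holds. Then
\[
p_n\,d_\lambda\big(L(c)^{T_n},L_n(c)^{T_n}\big)\toP0
\]
for every positive increasing sequence $(p_n)_{n\geq1}$ such that
$p_n=O\Big(v_n^{\frac1{p+1}}\big/T_n^{\frac{(d-1)p}{p+1}}\Big)$.
\end{Theorem}

By Remark~\ref{original}, this contains Theorem~3.1 of Di Bernardino and Lalo\"e (2012), where the condition on $p_n$ has $o$ in place of $O$. As in that theorem, $F_n$ need be neither continuous nor monotone. When the error is controlled uniformly, the same proof gives a linear bound.

\begin{Corollary}\label{uniform}
Let $F\in\mathcal F$ satisfy $\mathbf G$, let $F_n$ be almost surely measurable, let $T_n>0$, and put $\delta_n=\sup_{[0,T_n]^d}|F-F_n|$. Almost surely on the event $\{\delta_n\leq r\}$,
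\[
d_\lambda\big(L(c)^{T_n},L_n(c)^{T_n}\big)\leq\frac{2d}{m}\,T_n^{d-1}\,\delta_n .
\]
In particular, if $v_n\delta_n\to0$ in probability for a positive increasing sequence $(v_n)$, then the convergence in Theorem~\ref{main} holds for $p_n=O(v_n/T_n^{d-1})$.
\end{Corollary}

This rate exceeds the rate $v_n^{p/(p+1)}/T_n^{(d+(d-1)p)/(p+1)}$ of Corollary~3.1 in Di Bernardino and Lalo\"e (2012) by the factor $(v_nT_n)^{1/(p+1)}$.

\begin{Example}[Empirical distribution function]\rm
For the empirical distribution function, Kiefer (1961) gives a constant $C_d$ such that $\Pbb(\sqrt n\,\sup|F-F_n|>t)\leq C_d\,e^{-t^2}$ for all $n\geq1$ and $t>0$. Corollary~\ref{uniform} thus allows
\[
p_n=o\big(n^{1/2}/T_n^{d-1}\big).
\]
For $d=3$ and $d=4$ the rates are $n^{1/2}/T_n^{2}$ and $n^{1/2}/T_n^{3}$, against $n^{1/3}/T_n^{7/3}$ and $n^{1/3}/T_n^{10/3}$ in Example~1 of Di Bernardino and Lalo\"e (2012).
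\end{Example}

\section{About the effects of a change of scale}\label{scale}

Multiply the data by a fixed $a>0$, so that the distribution function becomes $F(\cdot/a)$, and estimate it by $F_n(\cdot/a)$. The corresponding level sets are $L_a(c)=a\,L(c)$ and $L_{n,a}(c)=a\,L_n(c)$. Hence
\[
d_\lambda\big(L_a(c)^{aT_n},L_{n,a}(c)^{aT_n}\big)=a^d\,d_\lambda\big(L(c)^{T_n},L_n(c)^{T_n}\big),
\]
and the rates of Section~\ref{volume} carry over. This recovers the second part of Theorem~4.1 in Di Bernardino and Lalo\"e (2012) without a separate proof.

\section*{Conclusion}

The volume rate for plug-in level sets rests on two properties of $F$: it is monotone in each variable, and its gradient is bounded below near the level $c$. The factor $d\,T_n^{d-1}$ comes from integrating along each of the $d$ coordinate directions over a face of the cube. Consistency in Hausdorff distance is a separate question, which we neither use nor treat here.

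\section{Proofs}\label{proofs}

\noindent\textbf{Proof of Theorem~\ref{main}}\medskip

Write $D_n=L(c)^{T_n}\bigtriangleup L_n(c)^{T_n}$ and let $0<\varepsilon\leq r$. At every point of $(0,T_n)^d$,
\begin{equation}\label{pointwise}
\ind_{D_n}\;\leq\;\frac{|F-F_n|^p}{\varepsilon^p}\;+\;\frac1m\sum_{i=1}^d\ind_{\{|F-c|\leq\varepsilon\}}\,\partial_iF .
\end{equation}
Indeed, $F$ is nondecreasing in each variable, so $\partial_iF\geq0$ and both terms on the right are nonnegative. At a point of $D_n$, the level $c$ lies between $F$ and $F_n$, so $|F-F_n|\geq|F-c|$. If $|F-c|>\varepsilon$, the first term is therefore at least $1$. Otherwise the second term is at least $1$, because $\sum_i\partial_iF\geq\|\nabla F\|\geq m$.

Fix all coordinates but $x_i$. By monotonicity, the values $x_i\in(0,T_n)$ for which $|F-c|\leq\varepsilon$ form an interval, possibly empty, on which $F$ increases by at most $2\varepsilon$. By the fundamental theorem of calculus,
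\[
\int_0^{T_n}\ind_{\{|F-c|\leq\varepsilon\}}\,\partial_iF\;\rmd x_i\leq2\varepsilon .
\]
Integrating \eqref{pointwise} over the cube, whose boundary has measure zero, Fubini's theorem gives
\begin{equation}\label{integrated}
\lambda(D_n)\leq\frac{I_n}{\varepsilon^p}+\frac{2d}{m}\,T_n^{d-1}\,\varepsilon\qquad\text{a.s.}
\end{equation}

Now fix $0<\eta\leq r\,p_1T_1^{d-1}$ and take $\varepsilon=\eta/(p_nT_n^{d-1})$, which is at most $r$ since $(p_n)$ and $(T_n)$ are increasing. Then
\[
p_n\,\lambda(D_n)\leq\eta^{-p}\,p_n^{p+1}\,T_n^{(d-1)p}\,I_n+\frac{2d}{m}\,\eta .
\]
By hypothesis $p_n^{p+1}T_n^{(d-1)p}=O(v_n)$, so the first term tends to $0$ in probability by $\mathbf{A1}$. As $\eta$ is arbitrarily small, the theorem follows. $\square$

\bigskip
\noindent\textbf{Proof of Corollary~\ref{uniform}}\medskip

If $\delta_n=0$, then $D_n$ is empty. If $0<\delta_n\leq r$, take $\varepsilon=\delta_n$. The case $|F-c|>\varepsilon$ cannot occur on $D_n$, so the first term can be dropped from \eqref{pointwise}, and hence from \eqref{integrated}. This is the stated bound. The convergence follows, since $p_nT_n^{d-1}=O(v_n)$ and $\Pbb(\delta_n>r)\leq\Pbb(v_n\delta_n>v_1r)\to0$. $\square$

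\bigskip
\noindent\textbf{Proof of Proposition~\ref{noH}}\medskip

Let $K$ be a smooth distribution function on $\Real$ with $K(0)=0$, $K'>0$ on $(0,1)$, $K=3/4$ on $[1,2]$ and $K(3)=1$. Put
\[
F(x,y)=\frac{x}{x+2}\,K(y),\qquad r=\frac1{10},\qquad T_1=4 .
\]
The function $F$ belongs to $\mathcal F$, vanishes on the axes, and has bounded first and second derivatives on $\Real^2_+$. So, for small $\zeta$, we have $E\subset\{(x,y)\in(0,\infty)^2:3/8\leq F(x,y)\leq5/8\}$ and $M_H<\infty$.

Let $(x,y)\in E$. If $x\leq18$, then $\partial_1F=2K(y)/(x+2)^2\geq3/1600$. If $x>18$, then $3/8\leq K(y)\leq25/36<3/4$. This confines $y$ to a fixed compact interval $J\subset(0,1)$, and $\partial_2F\geq\frac9{10}\min_JK'>0$. Thus $m^{\triangledown}>0$. Moreover $F(0,0)=0$ and $F(4,4)=2/3>c+r$, so $\partial L(t)^{T_1}\neq\emptyset$ for $|t-c|\leq r$. All the conditions of Remark~\ref{original} hold.

However, $F(4,1)=1/2$, while $F\leq1/2$ on $[0,4]\times[0,2]$. For every $t\in(1/2,2/3]$, the non-empty set $\{F=t\}^{T_1}$ therefore lies in $\{y>2\}$, and
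\[
d_H\big(\{F=1/2\}^{T_1},\{F=t\}^{T_1}\big)\geq1 .
\]
Letting $t$ decrease to $1/2$ shows that $\mathbf H$ fails. $\square$

\end{document}
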